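# The Price of Being Anytime in Online Convex Optimization with Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An anytime algorithm for online convex optimization with adversarial constraints may run forever. How well can it learn if its constraint violation, summed over its whole lifetime, must stay below a budget $B$? We show that in dimension $d\ge2$, for every $B\ge d$, the best achievable long-run average regret is $\Theta(B^{-2/(d-1)})$, with absolute constants. When the horizon is known, the same budget buys average regret $\exp(-\Theta_d(B^{(d+1)/(d-1)}))$. Not knowing the horizon therefore has an exponential price.

We then allow a general schedule of average regrets $\varepsilon_t$, decaying no faster than $t^{-1/2}$. Up to factors $2^{O(d)}$, the optimal violation at time $T$ is
$$\min_{s\le T}\Big\{\varepsilon_s^{-(d-1)/2}+\big(\log (T/s)\big)^{(d-1)/(d+1)}\Big\},$$
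and one algorithm attains it at all times, without restarts. Finally, we give a series test that decides which growth rates of violation an adversary can sustain along a single infinite input.

## 1 Introduction

In Constrained Online Convex Optimization (COCO), a learner picks an action and then sees a convex cost and a convex constraint. It is judged by its regret against the best feasible action and by its cumulative constraint violation (CCV). Sarkar and Sinha (2025) gave an *anytime* policy, which is not told the horizon. It has regret $O(\sqrt t)$ and CCV $O(\sqrt t(\log t)^{3/2}\log\log t)$ at every time $t$. This nearly matches the fixed-horizon bounds of Sinha and Vaze (2024), and suggests that knowing the horizon is worth little.

Removing the horizon also brings in a new quantity: the lifetime violation $\mathrm{CCV}_\infty$. If violations cause permanent damage, as with wear on a machine, this is the quantity that must be kept small. The bounds above let it grow without limit. We ask: **what can be learned on a finite lifetime budget of violation, and would knowing the horizon help?**

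It helps a great deal. The table gives the optimal order of the CCV in fixed dimension $d\ge 2$, where
$$q=\frac{d-1}{2},\qquad \gamma=\frac{d-1}{d+1}=\frac{q}{q+1}.$$
We prove matching upper and lower bounds for every entry.

| Regret allowed at time $t$ | Required only at a known time $T$ | Required at all large times |
|---|---|---|
| $\varepsilon t$, with $T$ large | $(\log(1/\varepsilon))^{\gamma}$ | $\varepsilon^{-q}$ |
| $O(t/(\log t)^a)$, $a>0$ | $(\log\log T)^{\gamma}$ | $(\log T)^{\min(aq,\gamma)}$ |
| $12\sqrt t$ | $(\log T)^{\gamma}$ | $(\log T)^{\gamma}$ |

Our contributions are as follows.

- **Lifetime budgets (Theorem 4.4).** Long-run average regret $\varepsilon$ costs a lifetime violation of $(\Theta(1)/\varepsilon)^{(d-1)/2}$, with absolute constants in the base. For $\varepsilon=1/100$ this is exponential in $d$, whereas $O(d\log d)$ suffices for a known horizon.
- **The anytime frontier (Theorem 5.2).** We find the optimal CCV for a general regret schedule, and for a horizon known only to lie in an interval. Even the case of $O(\sqrt t)$ regret improves on the published bounds in fixed dimension, which are polynomial in $t$.
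- **A series test (Theorem 6.1).** We characterize the growth rates that can be forced at all large times on one input. Against regret $12\sqrt t$, the rate $(\log t)^\gamma/(\log\log t)^\beta$ can be forced if and only if $\beta>2/(d+1)$.

## 2 Related Works

Sinha and Vaze (2024) obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ CCV with a Lyapunov function tuned to $T$. Their $\Omega(\sqrt T)$ lower bound needs a dimension that grows with $T$. Sarkar and Sinha (2025) removed the tuning by letting the Lyapunov function change with time.

In fixed dimension, most work concerns gradient descent projected onto the constraints seen so far (Vaze and Sinha, 2025). Its CCV is $O(T^{1/3})$ in the plane (Balasundaram et al., 2026a) and $O_d(\sqrt T)$ in general (Sarkar and Sinha, 2026), and it can be $\Omega(T^{(d-1)/(2d)})$ (Balasundaram et al., 2026b). Sarkar and Chakrabartty (2026) used nested convex-body chasing to get regret and CCV $O(\sqrt{Td\log d})$. We know of no earlier work that determines the regret achievable on a lifetime budget, or that separates anytime from fixed-horizon COCO.

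Several ingredients are borrowed. Our lower bound cuts caps from concentric spheres, as Balasundaram et al. (2026b) do for one specific algorithm; we let the layers vary in thickness. We combine this with a stop-or-continue argument over geometrically growing phases, which Sarkar and Chakrabartty (2026) use for movement costs in a related model.

The exponent $(d-1)/2$ is the classical one for approximating convex bodies by polytopes, where Naszódi et al. (2020) obtained constants $e^{O(d)}$. The Mahler-type relation between a cap and a polar cap appears in Arya et al. (2023). We prove the form we need and sum it along a nested sequence. Shrinking the action set is a standard device (Flaxman et al., 2005). Centroids and Steiner points were used for nested chasing by Argue et al. (2019) and Bubeck et al. (2020). The negative-power weights of Section 5 are a continuous relative of those of Audibert and Bubeck (2009).

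## 3 Problem formulation

Let $d\ge2$, let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\mathcal X\subseteq\mathbb B$ be compact and convex. On round $t=1,2,\dots$ the learner plays $x_t\in\mathcal X$ and then sees convex $1$-Lipschitz functions $f_t,g_t:\mathcal X\to\mathbb R$. For Lipschitz constant $G$ and diameter $D$, all bounds scale by $GD$. Put
$$K_0=\mathcal X,\qquad K_t=\{x\in K_{t-1}:g_t(x)\le0\},\qquad \mathcal X^\star=\bigcap_tK_t .$$
An *input* is an infinite sequence $(f_t,g_t)_{t\ge1}$ with $\mathcal X^\star\neq\emptyset$. Define
$$\mathrm{Regret}_t=\max_{x\in\mathcal X^\star}\sum_{s\le t}\big(f_s(x_s)-f_s(x)\big),\qquad \mathrm{CCV}_t=\sum_{s\le t}g_s(x_s)^+ .$$
We write $v_t=\operatorname{dist}(x_t,K_t)$, so that $g_t(x_t)^+\le v_t$. We write $\nabla_t$ for a subgradient of $f_t$ at $x_t$ of norm at most $1$, and $\mathcal P_K$ for Euclidean projection onto $K$.

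Our upper bounds are deterministic and hold for every $\mathcal X$ and every input, so they cover adaptive adversaries. Our lower bounds take $\mathcal X=\mathbb B$ and use inputs fixed in advance. They cover randomized policies, for which Regret and CCV denote expectations.

The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le C^db$, and $a\asymp b$ when this holds in both directions. Since $d\le4q$, a bound $\lesssim\varepsilon^{-q}$ has the form $(C/\varepsilon)^q$.

## 4 Optimal Regret under a Lifetime Violation Budget

### 4.1 Technical Overview

An adversary with unlimited time can repeat one cost until the learner comes within $O(\varepsilon)$ of its minimizer, and then cut that minimizer off. About $\varepsilon^{-(q+1)}$ caps of depth $\varepsilon$ can be cut from a ball in succession. Each costs the learner about $\varepsilon$, for a total of $\varepsilon^{-q}$.

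To match this, the learner pulls each action toward a centre of $K_{t-1}$ by a fraction of order $\varepsilon$. A violated constraint must then remove a cap of *relative* depth $\Omega(\varepsilon)$. Such a cut either removes much volume from the body or adds much volume to its polar, and this cannot happen often. The remaining difficulty is that $K_t$ can be arbitrarily thin. We handle it by thickening $K_t$ at many scales and mixing the resulting centroids.

### 4.2 Preliminaries: Peeling a Convex Body

A *convex body* is a compact convex set with nonempty interior. For a compact convex set $A$ and a unit vector $u$, let $h_A(u)=\max_{x\in A}\langle u,x\rangle$ and $w_A(u)=h_A(u)+h_A(-u)$. For a convex body, let $|A|$ be its volume, $c(A)$ its centroid, and $D_A(u)=h_A(u)-\langle u,c(A)\rangle$. The classical Minkowski–Radon inequality gives
$$\frac{w_A(u)}{d+1}\le D_A(u)\le w_A(u).\tag{1}$$

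The following lemma is proved in Appendix A.1.

**Lemma 4.1 (Peeling).** *Let $A_0\supseteq\dots\supseteq A_n$ be convex bodies, let $u_1,\dots,u_n$ be unit vectors, and put*
$$r_i=\min\Big\{1,\ \frac{h_{A_{i-1}}(u_i)-h_{A_i}(u_i)}{D_{A_{i-1}}(u_i)}\Big\}.$$
*Then $\sum_{i=1}^n r_i^{q+1}\lesssim1+\log(|A_0|/|A_n|)$.*

### 4.3 Design and Analysis of the Algorithm

Let $\kappa=4^{-d}$ and $\nu_j=\kappa^j/(2(d+1))$. For a nonempty compact convex $K\subseteq\mathbb B$, define the centre
$$\bar c(K)=\sum_{j\ge1}2^{-j}\,\mathcal P_K\big(c(K+\nu_j\mathbb B)\big)\in K .$$

> **Algorithm 1: Retracted gradient descent**
>
> **Parameters:** $\delta_t\in(0,1]$. **Initialization:** any $y_1\in\mathcal X$.
>
> For $t=1,2,\dots$:
> 1. Play $x_t=(1-\delta_t)y_t+\delta_t\,\bar c(K_{t-1})$ and observe $f_t,g_t$.
> 2. Set $y_{t+1}=\mathcal P_{K_t}(y_t-2\nabla_t/\sqrt t)$.

The violation analysis does not depend on how the points $y_t$ are chosen.

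**Lemma 4.2 (Retraction).** *Let $y_t\in K_{t-1}$ and $\delta_t\in(0,1]$ be arbitrary, and let $x_t=(1-\delta_t)y_t+\delta_t\bar c(K_{t-1})$. Then*
$$\sum_{t\ge1}\delta_t^{q}\,v_t\lesssim1\qquad\text{and}\qquad\sum_{t\ge1}\delta_t^{q+1}\sqrt{v_t}\lesssim1 .$$

*Proof.* Fix a round with $v_t>0$ and write $K=K_{t-1}$. Let $u$ be the unit vector from $\mathcal P_{K_t}(x_t)$ to $x_t$. Then $h_{K_t}(u)=\langle u,x_t\rangle-v_t$, so
$$\Delta:=h_K(u)-h_{K_t}(u)\ \ge\ v_t+\delta_t\big(h_K(u)-\langle u,\bar c(K)\rangle\big).\tag{2}$$
The width $w=w_K(u)$ satisfies $v_t\le\Delta\le w\le2$. Give the round the *class* $j\ge1$ for which $2\kappa^j<w\le2\kappa^{j-1}$.

Let $A=K+\nu_j\mathbb B$ and $D=D_A(u)$. By (1), $\nu_j\le D/4$ and $D\le w+2\nu_j\le2w$. The point $\mathcal P_K(c(A))$ is within $\nu_j$ of $c(A)$, so
$$h_K(u)-\langle u,\mathcal P_K(c(A))\rangle\ge D-2\nu_j\ge D/2 .$$
The other points averaged in $\bar c(K)$ lie in $K$. Hence (2) gives $\Delta\ge2^{-j-1}\delta_tD$. With $r_t=\min\{1,\Delta/D\}$ we obtain
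$$\delta_t\le2^{j+1}r_t,\qquad v_t\le2wr_t\le4\kappa^{j-1}r_t .$$
Both $\delta_t^qv_t$ and $\delta_t^{q+1}\sqrt{v_t}$ are therefore at most
$$4\,\kappa^{(j-1)/2}\,2^{(j+1)(q+1)}\,r_t^{q+1}\ \lesssim\ 2^{-qj}\,r_t^{q+1}.$$

Now apply Lemma 4.1 to the bodies $K_t+\nu_j\mathbb B$, which lie in $2\mathbb B$ and contain balls of radius $\nu_j$. It shows that the sum of $r_t^{q+1}$ over the rounds of class $j$ is $\lesssim1+d\log(2/\nu_j)\lesssim j$. Finally, $\sum_jj2^{-qj}\le\sum_jj2^{-j/2}<\infty$. ∎

For the regret, note that any $x\in K_t$ lies in every set projected onto up to time $t$. The standard analysis of gradient descent (Zinkevich, 2003) gives $\sum_{s\le t}\langle\nabla_s,y_s-x\rangle\le3\sqrt t$. Also $\|x_s-y_s\|\le2\delta_s$. So for nonincreasing $\delta_t$, Algorithm 1 satisfies
$$\mathrm{Regret}_t\le3\sqrt t+2\sum_{s\le t}\delta_s,\qquad \mathrm{CCV}_t\lesssim\delta_t^{-q}.\tag{3}$$

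### 4.4 A Matching Lower Bound

Our lower bounds rest on the next lemma, which is proved in Appendix B.

**Lemma 4.3 (Forcing).** *Let $\alpha_1\ge\alpha_2\ge\dots>0$ be a finite or infinite sequence with $\sum_i(16\alpha_i)^{q+1}\le1$. Suppose that a policy on $\mathbb B$ satisfies one of the following.*

*(a) There are positive integers $t_i$, with $t_{i+1}\ge2^{12}t_i$, such that $\mathrm{Regret}_{t_i}\le\alpha_it_i/2$ for every $i$ and every input.*

*(b) For every $i$ and every input, $\liminf_t\mathrm{Regret}_t/t<\alpha_i/2$.*

*Then there is one input on which $\mathrm{CCV}_{t_i}\ge\alpha_1+\dots+\alpha_i$ for all $i$. In case (b), the times $t_i$ are chosen along with the input. The constraints of this input are affine and satisfy $g_t(0)\le-3/8$.*

Let $\varepsilon^\star_d(B)$ be the infimum of those $\varepsilon$ for which some policy on $\mathbb B$ has $\mathrm{CCV}_\infty\le B$ and $\limsup_t\mathrm{Regret}_t/t\le\varepsilon$ on every input. We can now answer our question.

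**Theorem 4.4.** *There are absolute constants $c,C>0$ such that the following hold for all $d\ge2$.*

1. *For $0<\varepsilon\le2$, Algorithm 1 with $\delta_t=\varepsilon/2$ has $\mathrm{Regret}_t\le\varepsilon t+3\sqrt t$ for all $t$, and $\mathrm{CCV}_\infty\le(C/\varepsilon)^{(d-1)/2}$.*
2. *Let $0<\varepsilon\le1/48$. If a policy on $\mathbb B$ has $\liminf_t\mathrm{Regret}_t/t\le\varepsilon$ on every input, then $\mathrm{CCV}_\infty\ge\frac1{32}(48\varepsilon)^{-(d-1)/2}$ on some input.*
3. *For every $B\ge d$,*
$$c\,B^{-2/(d-1)}\ \le\ \varepsilon_d^\star(B)\ \le\ C\,B^{-2/(d-1)} .$$

*Proof.* Part 1 is (3). For part 2, use Lemma 4.3(b) with $\lfloor(48\varepsilon)^{-(q+1)}\rfloor$ terms equal to $3\varepsilon$.

The lower bound in part 3 follows from part 2, since $32^{1/q}\le2^{10}$. The upper bound follows from part 1 when $CB^{-1/q}\le2$. Otherwise any policy within the budget will do, because $\mathrm{Regret}_t\le2t$ always. One such policy plays the Steiner point of $K_{t-1}$, as in Bubeck et al. (2020). This is $\operatorname{st}(K)=d\,\mathbb E[u\,h_K(u)]\in K$, with $u$ uniform on the sphere. The total violation is at most
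$$\sum_t\|\operatorname{st}(K_{t-1})-\operatorname{st}(K_t)\|\le d\sum_t\mathbb E\big[h_{K_{t-1}}(u)-h_{K_t}(u)\big]\le d\le B.\qquad∎$$

**Remark 4.5.** Every policy with $o(t)$ regret has $\mathrm{CCV}_\infty=\infty$ on some input, even under Slater's condition. To see this, take $\alpha_i=1/(32i)$ in Lemma 4.3(b). On the other hand, by (3), letting $\delta_t\to0$ slowly gives $o(t)$ regret with a CCV that grows as slowly as desired.

**Remark 4.6.** For a known horizon and any $\lambda>0$, Algorithm 4 of Sarkar and Chakrabartty (2026) has, in our normalization, $\mathrm{CCV}_T\le P$ and $\mathrm{Regret}_T\le2\lambda+P$, where $P=O(\sqrt{d\log d}+(T/\lambda)\,d\log d)$. For large $T$, the choice $\lambda=\varepsilon T/4$ gives regret $\varepsilon T$ with violation $O(\varepsilon^{-1}d\log d)$. At $\varepsilon=1/100$, an anytime policy needs violation at least $2^{(d-1)/2}/32$.

## 5 Extension to General Regret Schedules

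A *schedule* is a positive nonincreasing sequence $(\varepsilon_t)$ with $\varepsilon_1\ge1$. A policy *meets* it if $\mathrm{Regret}_t\le t\varepsilon_t$ for all $t$ and all inputs. The schedule is *regular* if $\varepsilon_1=12$ and $\sqrt t\,\varepsilon_t$ is nondecreasing. The strictest regular schedule allows regret $12\sqrt t$. Define
$$\Gamma(T)=\min_{s\in\{1,\dots,T\}}\Big\{\varepsilon_s^{-q}+\big(\log(T/s)\big)^{\gamma}\Big\}.$$

Retraction will pay for the rounds before $s$. For the later rounds, we replace gradient descent by a method that plays the mean of a distribution. A Lyapunov function will show that the constraints remove only a logarithmic total amount of probability mass.

### 5.1 A Power-Weighted Base Algorithm

Fix a regular schedule. Put $\delta_t=\varepsilon_t/12\in[t^{-1/2},1]$ and $\rho_t=\delta_t^{d+1}$.

> **Algorithm 2: Anytime policy for a regular schedule**
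>
> For $t=1,2,\dots$:
> 1. Let $A_t=K_{t-1}+\rho_t\mathbb B$ and
> $$F_t(x)=\frac{\sqrt t}{2}\|x\|^2+\sum_{s<t}\langle\nabla_s,x-m_s\rangle+2\sum_{s\le t}\delta_s .$$
> 2. Let $\mu_t$ be the probability measure on $A_t$ with density proportional to $F_t^{-2d-1}$, and let $m_t$ be its mean.
> 3. Set $y_t=\mathcal P_{K_{t-1}}(m_t)$. Play $x_t=(1-\delta_t)y_t+\delta_t\bar c(K_{t-1})$ and observe $f_t,g_t$.

The value $F_t(x)$ is the unused regret allowance against the comparator $x$. The next lemma, proved in Appendix A.2, keeps it positive.

**Lemma 5.1 (One step).** *Let $A$ be a convex body and let $\sigma>0$. Let $F$ be $\frac\sigma2\|x\|^2$ plus an affine function, with $F\ge1/\sigma$ on $A$. Let $\mu$ be the probability measure on $A$ with density proportional to $F^{-2d-1}$, and let $m$ be its mean. For $\|\ell\|\le1$, put*
$$\tilde F(x)=F(x)+\langle\ell,x-m\rangle+\frac1{2\sigma}.$$
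*Then $\tilde F>0$ on $A$, and for every Borel set $A'\subseteq A$,*
$$\int_{A'}\tilde F^{-2d}\le\Big(1-\tfrac12\,16^{-d}\mu(A\setminus A')\Big)\int_AF^{-2d}.$$

### 5.2 The Lyapunov Recursion

The bodies $A_t\subseteq2\mathbb B$ are nested. Apply Lemma 5.1 at round $t$ with $\sigma=\sqrt t$ and $\ell=\nabla_t$, and call the resulting function $\tilde F_t$. Since $\delta_{t+1}\ge1/(2\sqrt t)$,
$$F_{t+1}\ge\tilde F_t+\delta_{t+1}.\tag{4}$$
By induction, $F_t\ge\delta_t\ge1/\sqrt t$ on $A_t$. So the lemma applies on every round, and the algorithm is well defined.

**Regret.** Let $W_t=\sum_{s\le t}\delta_s$. Regularity gives $\sqrt t\le W_t\le2t\delta_t$. For $x\in K_t$, the inequality $\tilde F_t(x)>0$ implies
$$\sum_{s\le t}\langle\nabla_s,m_s-x\rangle\le2W_t+\sqrt t\le3W_t .$$
Moreover $\|x_s-m_s\|\le2\delta_s+\rho_s\le3\delta_s$. By convexity of the costs,
$$\mathrm{Regret}_t\le6W_t\le t\varepsilon_t.\tag{5}$$

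**Removed mass.** Let $p_t=\mu_t(A_t\setminus A_{t+1})$, and define the Lyapunov function
$$\Phi_t=\Big(\frac1{|2\mathbb B|}\int_{A_t}F_t^{-2d}\Big)^{-1/(2d)}.$$
The reverse Minkowski inequality says that $\phi\mapsto(\int\phi^{-2d})^{-1/(2d)}$ is superadditive on positive functions. Together with (4), Lemma 5.1 and $|A_{t+1}|\le|2\mathbb B|$, it gives
$$\Phi_{t+1}\ge e^{\lambda p_t}\Phi_t+\delta_{t+1},\qquad\lambda=\frac{16^{-d}}{4d}.$$
Since $\Phi_1\ge\delta_1$, we get $\Phi_s\ge s\delta_s$ and $\lambda\sum_{t=s}^Tp_t\le\log(\Phi_{T+1}/\Phi_s)$.

In the other direction, $F_{T+1}\le11T$ on $2\mathbb B$, and $A_{T+1}$ contains a ball of radius $\rho_{T+1}$. Hence
$$\Phi_{T+1}\le11T\,(2/\rho_{T+1})^{1/2}\le16T\,\delta_{T+1}^{-(q+1)}.$$
Regularity gives $\delta_{T+1}\ge\delta_s\sqrt{s/(2T)}$. Therefore, for all $s\le T$,
$$\sum_{t=s}^Tp_t\lesssim1+\log(T/s)+\log(1/\delta_s).\tag{6}$$

**Violation.** Let
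$$H_t=\max_{x\in K_{t-1}}\operatorname{dist}(x,K_t)=\max_{\|u\|=1}\big(h_{K_{t-1}}(u)-h_{K_t}(u)\big)\le2 .$$
The bodies $K_t+\mathbb B$ have widths at most $4$, and their volumes differ by a factor of at most $2^d$. So Lemma 4.1 gives
$$\sum_{t\ge1}H_t^{q+1}\lesssim1.\tag{7}$$

Points of $A_{t+1}$ are within $\rho_t$ of $K_t$, and points of $A_t$ are within $\rho_t+H_t$ of $K_t$. The map $\mathcal P_{K_{t-1}}$ is nonexpansive and fixes $K_t$. By this and Jensen's inequality,
$$\operatorname{dist}(y_t,K_t)\le\operatorname{dist}(m_t,K_t)\le\rho_t+p_tH_t .$$
Let $e_t=\operatorname{dist}(\bar c(K_{t-1}),K_t)$. Convexity of the distance gives $v_t\le\rho_t+p_tH_t+e_t$. This remains true with $\rho_t$ replaced by $\min\{\rho_t,v_t\}$, which is at most $\delta_t^{q+1}\sqrt{v_t}$. The second bound of Lemma 4.2 controls the sum of these terms. Its first bound, applied with all retraction parameters equal to $1$, controls $\sum_te_t$. Thus
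$$v_t\le p_tH_t+\xi_t,\qquad\text{where }\xi_t\ge0\text{ and }\sum_{t\ge1}\xi_t\lesssim1.\tag{8}$$

Fix $s\le T$. Lemma 4.2 gives $\sum_{t<s}v_t\lesssim\delta_s^{-q}$. By Hölder's inequality and $p_t\le1$,
$$\sum_{t=s}^Tp_tH_t\le\Big(\sum_{t=s}^Tp_t\Big)^{\gamma}\Big(\sum_{t\ge1}H_t^{q+1}\Big)^{1/(q+1)}.$$
Combine these bounds with (6)–(8) and $\log(1/\delta_s)\le2\delta_s^{-q}$. We obtain
$$\mathrm{CCV}_T\lesssim\varepsilon_s^{-q}+\big(\log(T/s)\big)^\gamma.\tag{9}$$
The time $s$ appears only in the analysis, so we may minimize over it. The result cannot be improved.

**Theorem 5.2.**

1. *For every regular schedule, Algorithm 2 meets the schedule and has $\mathrm{CCV}_T\lesssim\Gamma(T)$ for all $T$ and all inputs.*
2. *For every schedule and every $T$, any policy on $\mathbb B$ that meets the schedule up to time $T$ has $\mathrm{CCV}_T\gtrsim\Gamma(T)$ on some input.*

*Proof.* Part 1 is (5) and (9). For part 2, define $\eta$ by $\eta^{-q}=\Gamma(T)/2$.

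If $\eta>1/32$, then $\Gamma(T)\lesssim1$. Choose a unit vector $u$ with $\mathbb E\langle u,x_1\rangle\ge0$. The single constraint $g_1(x)=\langle u,x\rangle+1/2$ forces a violation of at least $1/2$.

Otherwise, let $s$ be the first time with $\varepsilon_s\le\eta$. We have $2\le s\le T$, because $\varepsilon_1\ge1$ and $\varepsilon_T^{-q}\ge\Gamma(T)$. Since $\varepsilon_{s-1}^{-q}<\Gamma(T)/2$, the definition of $\Gamma$ gives
$$\log\frac T{s-1}\ge\eta^{-q/\gamma}=\eta^{-(q+1)}.$$
Let $n=\lfloor(32\eta)^{-(q+1)}\rfloor\ge1$. For $i\le n$, take $\alpha_i=2\eta$ and $t_i=2^{12(i-1)}s$. Then $t_n\le2^{12n}(s-1)\le T$, and Lemma 4.3(a) gives
$$\mathrm{CCV}_T\ge2\eta n\ge32^{-(q+1)}\,\Gamma(T)/2.\qquad∎$$

We can now put a price on partial knowledge of the horizon.

**Corollary 5.3.** *Let $0<\varepsilon\le1/2$ and $(12/\varepsilon)^2\le T_0\le T$. Among policies on $\mathbb B$ that guarantee $\mathrm{Regret}_t\le\varepsilon t$ for all $t\in[T_0,T]$, the optimal worst-case $\mathrm{CCV}_T$ is*
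$$\asymp\ \min\Big\{\varepsilon^{-q},\ \Big(\log\frac T{\varepsilon T_0}\Big)^{\gamma}\Big\}.$$

*Proof.* Let $\Lambda=\log(T/(\varepsilon T_0))\ge\log2$. For the upper bound, use the regular schedule $\varepsilon_t=\min\{12,\ \varepsilon\max(1,\sqrt{T_0/t})\}$. Taking $s=T$ gives $\Gamma(T)\le\varepsilon^{-q}$. Taking $s=\lfloor\varepsilon^2T_0/144\rfloor$ gives $\Gamma(T)\le1+(\log288+2\Lambda)^\gamma$.

For the lower bound, such a policy also has $\mathrm{Regret}_t\le\varepsilon T_0$ for $t<T_0$, since the costs after time $t$ can be replaced by zero. It therefore meets the schedule $\varepsilon_t=\varepsilon\max(1,T_0/t)$ up to time $T$. In $\Gamma(T)$, each $s\ge T_0$ gives at least $\varepsilon^{-q}$. Each $s<T_0$ gives $e^{qy}+(\Lambda-y)^\gamma$, where $y=\log(s/(\varepsilon T_0))$. If $y\le\Lambda/2$, the second term is at least $(\Lambda/2)^\gamma$. Otherwise $e^{qy}\ge y^\gamma\ge(\Lambda/2)^\gamma$. ∎

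**Remark 5.4.** The case $T_0=T$ gives the known-horizon column of the table. In particular, for large $B$ and $T$, a budget $B$ buys average regret $\exp(-\Theta_d(B^{1/\gamma}))$. The regular schedule $\varepsilon_t=12(1+\frac{\log t}{2a})^{-a}$ gives the anytime entry of the second row. Thus relaxing the anytime regret from $\sqrt t$ all the way to $t/(\log t)^{2/(d+1)}$ does not reduce the order of the violation.

## 6 A Series Test for Individual Inputs

The hard input in Theorem 5.2 depends on $T$, whereas an anytime policy faces a single infinite input. This makes a difference. The tail of the series (7) tends to zero, so (6), (8) and Hölder's inequality show that Algorithm 2 has $\mathrm{CCV}_t=o((\log t)^\gamma)$ on every fixed input. The next theorem says which rates can be sustained.

**Theorem 6.1.** *Fix a regular schedule. Let $a_1\ge a_2\ge\dots>0$ be such that $S_k=a_1+\dots+a_k\to\infty$, and consider the series*
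$$\sum_{k\ge1}a_k\,\big(a_k+\varepsilon_{2^k}\big)^{(d-1)/2}.\tag{10}$$

1. *If (10) converges, then every policy on $\mathbb B$ that meets the schedule has an input with $\liminf_k\mathrm{CCV}_{2^k}/S_k\ge1/2$.*
2. *If (10) diverges, then Algorithm 2 has $\liminf_k\mathrm{CCV}_{2^k}/S_k=0$ on every input.*

The proof is in Appendix C.

**Remark 6.2.** For regret $12\sqrt t$, the test reduces to $\sum_ka_k^{(d+1)/2}<\infty$. Write $\log^{(m)}$ for the $m$-fold logarithm. For $m\ge2$, a violation of order
$$\frac{(\log t)^{(d-1)/(d+1)}}{\big(\log^{(2)}t\,\cdots\,\log^{(m-1)}t\;(\log^{(m)}t)^{\beta}\big)^{2/(d+1)}}$$
can be forced at all large times if and only if $\beta>1$. Sarkar and Sinha (2025, Remark 4.3) meet a similar product of logarithms, because their analysis needs square-summable parameters. Here such a product belongs to the problem itself.

## 7 Conclusion

Knowing the horizon does not change the order of the optimal violation at $O(\sqrt t)$ regret. It changes it exponentially when the violation must stay bounded: average regret $\varepsilon$ costs $(\log(1/\varepsilon))^{(d-1)/(d+1)}$ with a known horizon and $\varepsilon^{-(d-1)/2}$ without one.

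Our policies use the full sets $K_t$ and exact integrals, and we make no claim about their running time. The exponential dependence on $d$ is necessary in Theorem 4.4. We have not determined the best dependence on $d$ for the logarithmic term of $\Gamma$, and when $d\gg\log t$ the dimension-free bound of Sarkar and Sinha (2025) is stronger than ours.

## References

- C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta and Y. T. Lee (2019). A nearly-linear bound for chasing nested convex bodies. *SODA*.
- S. Arya, G. D. da Fonseca and D. M. Mount (2023). Economical convex coverings and applications. arXiv:2303.08349.
- J.-Y. Audibert and S. Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- H. Balasundaram, K. K. Mahendran and R. Vaze (2026a). Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671.
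- H. Balasundaram, K. K. Mahendran and R. Vaze (2026b). Lower bound on the cumulative constraint violation for the OGD+Projection algorithm for constrained online convex optimization. arXiv:2607.10808.
- J. Bourgain and V. D. Milman (1987). New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.* 88.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke (2020). Chasing nested convex bodies nearly optimally. *SODA*.
- A. Flaxman, A. T. Kalai and H. B. McMahan (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*.
- M. Fradelizi, M. Meyer and A. Zvavitch (2023). Volume product. arXiv:2301.06131.
- J. J. Karaganis (1968). On the cube of a graph. *Canad. Math. Bull.* 11.
- M. Naszódi, F. Nazarov and D. Ryabogin (2020). Fine approximation of convex bodies by polytopes. *Amer. J. Math.* 142.
- V. H. Nguyen (2013). Dimensional variance inequalities of Brascamp–Lieb type and a local approach to dimensional Prékopa's theorem. arXiv:1302.4589.
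- D. Sarkar and A. Chakrabartty (2026). Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074.
- D. Sarkar and A. Sinha (2025). Optimal anytime algorithms for online convex optimization with adversarial constraints. arXiv:2510.22579.
- D. Sarkar and A. Sinha (2026). Improved guarantees for constrained online convex optimization via self-contraction. Preprint.
- A. Sinha and R. Vaze (2024). Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*.
- R. Vaze and A. Sinha (2025). $O(\sqrt T)$ static regret and instance dependent constraint violation for constrained online convex optimization. Preprint.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A: Supporting Lemmas

Let $\omega_n$ be the volume of the unit ball of $\mathbb R^n$, so that $\omega_d\le2\omega_{d-1}$. The polar of a convex body $A$ with $0$ in its interior is $A^\circ=\{z:\langle z,x\rangle\le1\text{ for all }x\in A\}$. We use three published facts. See Fradelizi et al. (2023) for the first two, and Nguyen (2013, Theorem 4) for the third.

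- **Blaschke–Santaló.** If $A\subset\mathbb R^n$ is a convex body with centroid $0$, then $|A||A^\circ|\le\omega_n^2$.
- **Bourgain–Milman (1987).** There is an absolute $c_0>0$ such that $|A||A^\circ|\ge c_0^n\omega_n^2$ for every convex body $A\subset\mathbb R^n$ with $0$ in its interior.
- **Borell–Brascamp–Lieb.** If $\varphi:\mathbb R\times\mathbb R^d\to(0,\infty]$ is convex and $P>d$, then $s\mapsto(\int\varphi(s,x)^{-P}dx)^{-1/(P-d)}$ is convex.

### A.1 Proof of Lemma 4.1

**Step 1: one cut.** Let $A'\subseteq A$ be convex bodies with $0$ in the interior of $A'$. Let $u$ be a unit vector and put $\theta=1-h_{A'}(u)/h_A(u)\in[0,1)$. We claim that
$$\theta^{d+1}\,\omega_d^2\ \lesssim\ \big(|A|-|A'|\big)\big(|A'^\circ|-|A^\circ|\big).\tag{11}$$

Assume $\theta>0$. The right side is invariant under invertible linear maps. Apply one that sends a maximizer of $\langle u,\cdot\rangle$ on $A$ to the last basis vector $\mathbf e$, and sends $u^\perp$ to $\mathbf e^\perp$. Then $\mathbf e\in A$ and $A'\subseteq\{x_d\le1-\theta\}$. Let
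$$L=\{y\in\mathbb R^{d-1}:(y,1-\theta)\in A\}.$$
The point $(1-\theta)\mathbf e$ is interior to $A$, so $L$ is a convex body with $0$ in its interior. The cone with apex $\mathbf e$ and base $L\times\{1-\theta\}$ lies in $A$, and meets $A'$ at most in its base. Hence
$$|A|-|A'|\ge\theta|L|/d .$$

For $z\in\theta L^\circ$, the affine function $x\mapsto\langle(z,1),x\rangle-1$ vanishes at $\mathbf e$ and is nonpositive on $L\times\{1-\theta\}$. The segment from $\mathbf e$ to any point of $A'$ meets that set, so the function is nonpositive on $A'$. Thus $\theta L^\circ\times\{1\}\subseteq A'^\circ$. We also have $\mathbf e/(1-\theta)\in A'^\circ$, whereas $A^\circ\subseteq\{z_d\le1\}$. The cone with this base and apex has height at least $\theta$, so
$$|A'^\circ|-|A^\circ|\ge\theta^d|L^\circ|/d .$$
Multiplying the two bounds and applying the Bourgain–Milman inequality to $L$ proves (11).

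**Step 2: summation.** Let $a=1/(4(d+1))$. Group the indices $0,\dots,n$ by the value of $\lfloor a^{-1}\log(|A_0|/|A_i|)\rfloor$. Each group consists of consecutive indices, and there are at most $N=1+a^{-1}\log(|A_0|/|A_n|)$ groups. Steps from one group to another contribute at most $N$ to $\sum_ir_i^{q+1}$. It remains to show that the steps inside one group contribute $\lesssim1$.

Let $E$ be the last body of the group, and translate so that $c(E)=0$. This does not change the $r_i$. Every body $A$ of the group contains $E$ and has $|A\setminus E|\le a|A|$. So $c(A)$ is a point of $A$ multiplied by a factor in $[0,a]$. By (1),
$$\langle u,c(A)\rangle\le a\,w_A(u)\le D_A(u)/4,\qquad\text{and hence}\qquad h_A(u)\le\tfrac54D_A(u).$$
Therefore $r_i\le\frac54\theta_i$, where $\theta_i=1-h_{A_i}(u_i)/h_{A_{i-1}}(u_i)$.

Within the group, the decrements of volume sum to at most $|E|$, and the increments of polar volume sum to at most $|E^\circ|$. By (11), Cauchy–Schwarz and Blaschke–Santaló,
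$$\sum_i\theta_i^{(d+1)/2}\lesssim\frac1{\omega_d}\sum_i\sqrt{\big(|A_{i-1}|-|A_i|\big)\big(|A_i^\circ|-|A_{i-1}^\circ|\big)}\le\frac{\sqrt{|E||E^\circ|}}{\omega_d}\le1.\qquad∎$$

### A.2 Proof of Lemma 5.1

**Step 1: the integral does not increase.** Define
$$\varphi(s,x)=F(x)+s\langle\ell,x-m\rangle+\frac{s^2}{2\sigma}.$$
This function is jointly convex because $\|\ell\|\le1$. Let $I$ be the largest open interval containing $0$ on which $\min_A\varphi(s,\cdot)>0$. For $s\in I$, put $J(s)=\int_A\varphi(s,x)^{-2d}dx$.

By the Borell–Brascamp–Lieb inequality, with $\varphi=\infty$ outside $I\times A$, the function $J^{-1/d}$ is convex on $I$. The definition of $m$ gives
$$J'(0)=-2d\int_AF^{-2d-1}\langle\ell,x-m\rangle\,dx=0 .$$
Hence $J\le J(0)$ on $I$.

Suppose that $I$ had a finite right endpoint $s_0$. Then $\varphi(s_0,\cdot)$ would be nonnegative and Lipschitz on $A$, and would vanish at some $x_0\in A$. Since $A$ is a convex body, $\int_A\|x-x_0\|^{-2d}dx=\infty$. Fatou's lemma would then contradict $J\le J(0)$. So $1\in I$, which means that
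$$\tilde F>0\text{ on }A\qquad\text{and}\qquad\int_A\tilde F^{-2d}\le\int_AF^{-2d}.\tag{12}$$

**Step 2: comparing the two weights.** Let $b=\min_AF$, attained at $\hat x$. For $0<\tau\le1$, the map $x\mapsto\hat x+\tau(x-\hat x)$ sends $A$ into itself. By a change of variables and convexity of $F$,
$$\int_AF^{-2d}\ge\tau^d\int_A\big(b+\tau(F-b)\big)^{-2d}.$$
Equality holds at $\tau=1$, so the derivative of the right side is nonnegative there. After rearranging, this says
$$\int_AF^{-2d}\le2b\int_AF^{-2d-1}.$$
There are two consequences. First, $F(m)\le\int F\,d\mu\le2b$. Second,
$$\int_{A\setminus A'}F^{-2d}\ge b\int_{A\setminus A'}F^{-2d-1}\ge\tfrac12\,\mu(A\setminus A')\int_AF^{-2d}.\tag{13}$$

**Step 3: stability.** For $x\in A$,
$$\frac\sigma4\|x-m\|^2=F(x)+F(m)-2F\Big(\frac{x+m}2\Big)\le F(x).$$
Hence $\|x-m\|\le\frac\sigma4\|x-m\|^2+\frac1\sigma\le F(x)+\frac1\sigma$. Since $F\ge1/\sigma$, we get $\tilde F\le4F$ on $A$, so $\tilde F^{-2d}\ge16^{-d}F^{-2d}$. Use this and (13) to bound $\int_{A\setminus A'}\tilde F^{-2d}$ from below, and subtract the result from (12). ∎

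## Appendix B: Proof of Lemma 4.3

### B.1 The caps

We construct depths $\beta_i\in[\alpha_i,1/16]$, radii $R_i\in[1/2,1]$ and unit vectors $u_i$ such that the points $z_i=R_iu_i$ satisfy
$$2\beta_j\ \le\ R_j-\langle u_j,z_i\rangle\ \le\ 37\cdot8^{\,i-j}\beta_i\qquad\text{for all }j<i.\tag{14}$$

**Layers.** The indices are divided into consecutive layers. Layer $l$ begins at an index $i_l$, with $i_1=1$. Set
$$b_1=\alpha_1,\qquad b_{l+1}=\max\{\alpha_{i_{l+1}},\,b_l/2\}.$$
Every index $i$ in layer $l$ gets $\beta_i=b_l$ and $R_i=1-2(b_1+\dots+b_{l-1})$.

The directions of layer $l$ form a maximal $\eta$-separated subset of the unit sphere, where $\eta=\sqrt{8b_l}$. For $l>1$, we choose this set to contain the last direction of layer $l-1$. Its size is the length of the layer, and so determines $i_{l+1}$. If the sequence $(\alpha_i)$ is finite, we stop when it runs out.

By maximality, the caps of Euclidean radius $\eta$ around these directions cover the sphere. Each cap is part of the boundary of a convex subset of a ball of radius $\eta$, so its normalized area is at most $\eta^{d-1}$. A complete layer therefore has at least $(8b_l)^{-q}$ indices.

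Since the sphere is connected, so is the graph joining directions at distance at most $2\eta$. The cube of a finite connected graph has a Hamiltonian path starting at any prescribed vertex (Karaganis, 1968). We may thus order the layer so that it starts at the last direction of the previous layer, and consecutive directions are within $6\eta$.

**Radii.** Suppose that $b_{l+1}>b_l/2$. Then layer $l$ has at least $(16b_{l+1})^{-q}$ indices, and each of them has $\alpha_i\ge b_{l+1}$. So in all cases
$$b_{l+1}\le\frac{b_l}2+\frac1{16}\sum_{i\in\text{layer }l}(16\alpha_i)^{q+1}.$$
Summing and using $b_1\le1/16$ gives $\sum_lb_l\le1/4$. Hence $R_i\ge1/2$.

**Verification of (14).** For $j<i$,
$$R_j-\langle u_j,z_i\rangle=(R_j-R_i)+\tfrac12R_i\|u_i-u_j\|^2 .$$
The first term is at least $2\beta_j$ if $i$ and $j$ lie in different layers. The second is at least $2\beta_j$ if they lie in the same layer.

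For the upper bound, let $k=i-j$, and note that $\beta_{i-m}\le2^m\beta_i$. The step from an index $n$ to $n+1$ lowers the radius by at most $2\beta_n$ and moves the direction by at most $6\sqrt{8\beta_n}$. Hence
$$R_j-R_i\le4\cdot2^k\beta_i,\qquad\|u_i-u_j\|^2\le288\,k^22^k\beta_i .$$
The total is at most $148k^22^k\beta_i\le37\cdot8^k\beta_i$, since $k^2\le4^{k-1}$.

### B.2 The input

Define
$$\phi_i(x)=(R_i-\langle u_i,x\rangle)^+,\qquad\psi_i(x)=\langle u_i,x\rangle-R_i+2\beta_i .$$
Both functions are convex and $1$-Lipschitz. Also $\psi_i\ge2\beta_i-\phi_i$ and $\psi_i(0)\le-3/8$.

Let $t_0=0$. Phase $i$ consists of the rounds in $(t_{i-1},t_i]$. Its cost is $\phi_i$ throughout. Its constraint function is the constant $-1$, except on one round, where it is $\psi_i$.

Suppose that the phases before $i$ have been fixed. Consider the *trial input* that follows them with cost $\phi_i$ and constraint $-1$ forever. In case (a), the policy has $\mathrm{Regret}_{t_i}\le\alpha_it_i/2$ on this input. In case (b), choose $t_i\ge\max\{1,2^{12}t_{i-1}\}$ so that the same holds.

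By (14), the point $z_i$ is feasible for the trial input. It has cost zero in phase $i$, and its total cost is at most
$$\sum_{j<i}t_j\cdot37\cdot8^{\,i-j}\beta_i\le\frac{37}{511}\,\beta_it_i .$$
All costs are nonnegative. So some round $\tau$ of phase $i$ satisfies, on the trial input,
$$\mathbb E\,\phi_i(x_\tau)\le\frac{(1/2+37/511)\,\beta_it_i}{t_i-t_{i-1}}\le\beta_i .$$

In the actual input, place $\psi_i$ on round $\tau$. The two inputs agree before that round, so $x_\tau$ has the same law on both. Therefore
$$\mathbb E\,\psi_i(x_\tau)^+\ge2\beta_i-\beta_i\ge\alpha_i .$$
This fixes phase $i$. If there is a last phase, continue after it with cost $0$ and constraint $-1$. The origin is feasible throughout, so the result is a valid input. ∎

## Appendix C: Proof of Theorem 6.1

**Part 1.** The sequence $a_k+\varepsilon_{2^k}$ is nonincreasing. It tends to zero, because (10) converges while $S_k\to\infty$. Starting from a large index $k_1$, define
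$$\alpha_i=12a_{k_i}+2\varepsilon_{2^{k_i}},\qquad k_{i+1}=\min\{k:S_k-S_{k_i}\ge\alpha_i\}.$$
The $\alpha_i$ are nonincreasing. Every increment of $S$ after $k_i$ is at most $\alpha_i/12$. Hence $k_{i+1}\ge k_i+12$ and $S_{k_{i+1}}-S_{k_i}\le2\alpha_i$. Moreover,
$$\alpha_{i+1}^{q+1}\le\alpha_i\,\alpha_{i+1}^q\le\sum_{k_i<k\le k_{i+1}}a_k\big(12a_k+2\varepsilon_{2^k}\big)^q .$$
So $\sum_i(16\alpha_i)^{q+1}\le1$ once $k_1$ is large enough. Apply Lemma 4.3(a) with $t_i=2^{k_i}$. On the resulting input, for $k_i\le k<k_{i+1}$,
$$\mathrm{CCV}_{2^k}\ge\alpha_1+\dots+\alpha_i\ge\tfrac12(S_k-S_{k_1}).$$
Dividing by $S_k$ proves part 1.

**Part 2.** Suppose that Algorithm 2 has $\liminf_k\mathrm{CCV}_{2^k}/S_k>0$ on some input. We show that (10) converges. There are $\zeta>0$ and $M<\infty$ such that $\sum_{t\le2^k}v_t\ge\zeta S_k-M$ for all $k$.

Let $k(t)=\max\{1,\lceil\log_2t\rceil\}$. For nonnegative nonincreasing weights $\pi_k$, summation by parts gives
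$$\zeta\sum_{k\le n}\pi_ka_k\le M\pi_1+\sum_{t\le2^n}\pi_{k(t)}v_t.\tag{15}$$

First take $\pi_k=\delta_{2^k}^q$. Then $\pi_{k(t)}\le\delta_t^q$, so Lemma 4.2 bounds the right side of (15) uniformly in $n$. Thus $\sum_ka_k\varepsilon_{2^k}^q<\infty$.

Next take $\pi_k=a_k^q$, and let $U_n=\sum_{k\le n}a_k^{q+1}$. By (6) with $s=1$, we have $\sum_{t\le2^k}p_t\lesssim k$ for all $k\ge1$. Another summation by parts gives
$$\sum_{t\le2^n}p_t\,a_{k(t)}^{q+1}\lesssim U_n .$$
By (15), (8), Hölder's inequality and (7),
$$\zeta U_n\le O(1)+\Big(\sum_{t\le2^n}p_t\,a_{k(t)}^{q+1}\Big)^{\gamma}\Big(\sum_{t\ge1}H_t^{q+1}\Big)^{1/(q+1)}\le O(1)+O(U_n^\gamma),$$
with constants independent of $n$. Since $\gamma<1$, the sequence $U_n$ is bounded.

Finally, $(a_k+\varepsilon_{2^k})^q\le2^q(a_k^q+\varepsilon_{2^k}^q)$, so (10) converges. ∎
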